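# The Complexity of Nonconvex Optimization under Per-Eigenvalue Hessian Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The rates at which individual Hessian eigenvalues drift have been proposed as a guide to optimizer selection. We study what these rates guarantee when the eigenvectors are unrestricted. We consider losses with Hessian norm at most $M$ and initial gap at most $\Delta$ whose $i$-th smallest Hessian eigenvalue is $L_i$-Lipschitz. Oracles are exact and complexity is dimension-free. If the positive sequence $L_i$ tends to infinity, however slowly, then for small $\epsilon$ the complexity of reaching gradient norm $\epsilon$ is
$$\Theta\big(\Delta\sqrt{M\gamma}\,\epsilon^{-2}\big),\qquad \gamma=\min\{M,\ (\Delta\inf\nolimits_i L_i^2)^{1/3}\},$$
for randomized methods that may query derivatives of every order. For these sequences, curvature of order $-\gamma$ is also the threshold for escaping saddle points in a dimension-free number of queries. The upper bound holds for every sequence with positive infimum, and becomes $o(\epsilon^{-2})$ when the infimum is zero. With a bounded number of negative eigenvalues, each Lipschitz, our algorithm needs $O(\epsilon^{-7/4})$ queries without a Lipschitz Hessian. For equal constants $L_i=L$ we prove the lower bounds only with an arbitrarily small additive slack in the Lipschitz condition. The case without slack remains open.

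## 1 Introduction

The classical speedups over gradient descent on nonconvex losses assume that the whole Hessian matrix is Lipschitz. That constant is hard to measure, and the fastest-changing direction determines it. Eigenvalues are easier to observe. Anonymous (2027) therefore assign a drift constant to each eigenvalue and report that these constants differ by orders of magnitude. Their algorithm ELMO uses such constants to size its steps. Their meta-algorithm AMOS chooses between first- and second-order updates by thresholding observed eigenvalue slopes.

Their analysis also assumes Lipschitz eigenvectors, which implies a Lipschitz Hessian (their Theorem P.4). It thus leaves open what eigenvalue drift says on its own about the difficulty of a loss. We find that the answer differs from the classical one in two ways. The relevant drift constant is the *smallest* one. Moreover, a slowly drifting negative eigenvalue always certifies that a large descent exists nearby, yet no number of queries independent of the dimension may suffice to find it.

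**Our contributions**

1. We show that negative curvature persists along a known direction when boundedly many eigenvalues are substantially negative and each drifts slowly (Lemma 3.2). The resulting algorithm needs $O(\epsilon^{-7/4})$ queries when the number of negative eigenvalues is bounded (Corollary 3.4).
2. We construct losses whose $N$ lowest eigenvalues are $L$-Lipschitz, for any $N$, and whose entire spectrum is $L$-Lipschitz up to any additive slack. In high dimension, randomized methods of every order need $\Omega(\epsilon^{-2})$ queries on them and cannot escape their saddle points within any prescribed budget (Theorem 4.1).
3. Together these results determine the dimension-free complexity, up to absolute constants and for small $\epsilon$, whenever $L_i\to\infty$ (Theorem 5.1).

Appendix A contains the proofs, and Appendix B states what we leave open.

## 2 Background and notation

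**Assumption 1.** $f\in C^2(\mathbb R^n)$, $\|\nabla^2f\|\le M$ everywhere, and $f(0)-\inf f\le\Delta$.

**Notation 1.** The eigenvalues of $\nabla^2f(x)$ are $\lambda_1(x)\le\dots\le\lambda_n(x)$. For $i>n$ we put $\lambda_i=+\infty$ and regard conditions on $\lambda_i$ as void. Variables carry the Euclidean norm and derivatives the operator norm. Unless specified otherwise, $C$ and $c$ are positive absolute constants.

**Assumption 2** (Per-eigenvalue drift)**.** For a given sequence $(L_i)_{i\ge1}$ of positive numbers, $|\lambda_i(x)-\lambda_i(y)|\le L_i\|x-y\|$ for all $i,x,y$.

These are the slopes that AMOS estimates. The formal assumption of Anonymous (2027) is stronger. It measures displacement along the $i$-th eigenvector, bounds the constants uniformly, and controls the eigenvectors.

**Definition 1.** A point $x$ is *$\epsilon$-critical* if $\|\nabla f(x)\|\le\epsilon$. It is *$(\epsilon,\delta)$-critical* if also $\lambda_1(x)\ge-\delta$.

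**Definition 2.** A query returns the value and all existing derivatives of $f$ at a point. $Q(\epsilon)$ is the least $T$ for which a randomized $T$-query algorithm outputs an $\epsilon$-critical point with probability at least $1/2$, in every dimension and for every $f$ satisfying Assumptions 1 and 2. Queries and outputs are unrestricted.

### 2.1 Related work

**Rates with a Lipschitz Hessian.** Cubic regularization takes $O(\epsilon^{-3/2})$ iterations (Nesterov & Polyak, 2006). Carmon et al. (2018) obtain $\tilde O(\epsilon^{-7/4})$ gradients and Hessian-vector products by alternating negative-curvature steps with accelerated solves of convexified problems. Our algorithm follows that alternation; its negative-curvature step is new. The exponent $7/4$ is optimal for first-order methods in their setting (Zhou, 2026; Zhang et al., 2026). Gratton et al. (2025) weaken the Lipschitz assumption, but still control the variation of the full matrix.

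**Lower bounds.** Carmon et al. (2020) prove $\Omega(\Delta M\epsilon^{-2})$ under Assumption 1 alone. We use their method of hiding a chain in random directions. Lengthening such a chain by convex sub-chains is an idea of Li et al. (2021), among others. Guan & So (2026) prove that second-order stationarity is hard for deterministic methods when only the gradient is Lipschitz. None of these constructions is designed to keep the eigenvalues stable.

**Spectral assumptions.** Kelner et al. (2022) exploit clustered spectra of separable convex losses, and Doikov et al. (2024) precondition the top eigenspaces. Su et al. (2026) derive secant inequalities from a spectral gap by global inversion. We use a local form of that principle, together with the near-isometry estimates of John (1961; 1968).

## 3 A drift-aware optimization algorithm

### 3.1 Descent in concave eigenspaces

ELMO's cubic model promises a decrease of order $|\lambda_i|^3/L_i^2$ in a concave eigenspace. Eigenvalue drift alone guarantees that such a decrease exists.

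**Lemma 3.1** (Descent exists)**.** *Under Assumptions 1 and 2, if $\lambda_i(x)=-\Gamma<0$, then some $y$ with $\|y-x\|=\Gamma/(2L_i)$ has $f(y)\le f(x)-\Gamma^3/(20L_i^2)$. Hence $\lambda_i\ge-(20\Delta L_i^2)^{1/3}$ on $\{f\le f(0)\}$.*

The lemma does not locate $y$. When few eigenvalues are substantially negative, the lowest eigenvector points the way.

**Notation 2.** $A_0=1$, $A_k=(2000k)^{4k}$ for $k\ge1$, and $\Omega(p)=\int_0^{\|p\|}r\min\{Lr,M\}\,dr$.

**Lemma 3.2** (Concave curvature persists)**.** *Let Assumption 1 hold and $k\ge1$. Let $\min\{\lambda_i,0\}$ be $L$-Lipschitz for $i\le k+1$. Suppose $\lambda_1(x)=-\Gamma<0$, with unit eigenvector $v$, and $\lambda_{k+1}(x)\ge-\Gamma/2$. Put $t=\Gamma/(A_kL)$. Then*
$$G(p)=f(x+p)-f(x)-\langle\nabla f(x),p\rangle+\tfrac\Gamma2\|p\|^2+\Omega(p)$$
*is convex and nonnegative, and some $p$ satisfies $\|p-tv\|\le t/100$ and $G(p)\le\Gamma t^2/1000$.*

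At every length scale, the lowest $k+1$ eigenvalues leave a gap that is wide relative to their drift. A gap makes a reflected proximal map of $G$ nearly isometric, hence nearly affine. The errors are summable over all scales.

### 3.2 From persistence to an algorithm

**Algorithm 1.** Inputs: $M,k,\epsilon,\delta$. Set $L=\delta^2/(100A_k\epsilon)$ and $x=0$. Repeat:

1. Put $g=\nabla f(x)$, $\Gamma=\max\{\delta,-\lambda_1(x)\}$ and $t=\Gamma/(A_kL)$.
2. If $\|g\|>\Gamma t/100$, put $b=0$ (a *proximal step*).
3. Otherwise, if $\lambda_1(x)\ge-\delta$, return $x$.
4. Otherwise put $b=g+\Gamma tv$, where $v$ is a unit eigenvector for $\lambda_1(x)$ (a *curvature step*).
5. Let $p^*$ minimize $F(p)=f(x+p)+\Gamma\|p\|^2+\Omega(p)-\langle b,p\rangle$. Using gradients, find $p$ with $\|\nabla F(p)\|\le\Gamma\|p^*\|/100$. Replace $x$ by $x+p$.

**Theorem 3.3.** *Let Assumption 1 hold and $k\ge0$. Suppose that $\min\{\lambda_i,0\}$ is $\bar L$-Lipschitz for $i\le k+1$, that $\lambda_{k+1}\ge-\delta/2$ on $\{f\le f(0)\}$, and that $10\sqrt{A_k\bar L\epsilon}\le\delta\le M$. Then Algorithm 1 returns an $(\epsilon,\delta)$-critical point within $2+200\,\delta\Delta/\epsilon^2$ iterations. Each iteration uses one Hessian and $O(\sqrt{M/\delta})$ gradients. For $k=0$ no Hessians are needed.*

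Taking $\delta=10\sqrt{A_k\bar L\epsilon}$ gives the following.

**Corollary 3.4.** *Let Assumption 1 hold. Suppose the Hessian has at most $k$ negative eigenvalues at every point, and each $\min\{\lambda_i,0\}$ is $\bar L$-Lipschitz. For all small $\epsilon$, an $(\epsilon,O_k(\sqrt{\bar L\epsilon}))$-critical point is found deterministically with*
$$O_k\big(\Delta\bar L^{1/2}\epsilon^{-3/2}\big)\ \text{Hessians and}\ \ O_k\big(\Delta M^{1/2}\bar L^{1/4}\epsilon^{-7/4}\big)\ \text{gradients}.$$

These are the classical exponents. Here they hold in every dimension, with no bound on the drift of the positive eigenvalues or of any eigenvector.

## 4 Hard losses with stable spectra

When many eigenvalues are negative, the descent of Lemma 3.1 can be hidden.

**Theorem 4.1.** *Let $M,L,\Delta,\eta>0$, $\gamma=\min\{M,(\Delta L^2)^{1/3}\}$, $0<\epsilon\le c\sqrt{\gamma\Delta}$ and $T\in\mathbb N$. There is $L_H<\infty$ such that, for every $N$, some distribution over $C^\infty$ losses satisfying Assumption 1 has the following properties.*

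1. *The eigenvalues $\lambda_1,\dots,\lambda_N$ are $L$-Lipschitz, and the Hessian is $L_H$-Lipschitz.*
2. *For all $i,x,y$,*
$$|\lambda_i(x)-\lambda_i(y)|\le L\|x-y\|+\eta,\qquad |\max\{\lambda_i(x),0\}-\max\{\lambda_i(y),0\}|\le\eta .$$
3. *With probability at least $3/4$, the output of any randomized $T$-query algorithm is not $(\epsilon,c\gamma)$-critical.*
4. *If $T\le c\Delta\sqrt{M\gamma}/\epsilon^2$, then with probability at least $3/4$ the output is not $\epsilon$-critical.*

It is essential that $L_H$ does not depend on $N$.

The loss contains a long sequence of concave *decoy* subspaces. Moving a short distance in one decoy makes the next one concave, and only then does the first become convex. The bottom of the spectrum barely changes during this handover. The descent required by Lemma 3.1 lies in the last subspace, and each query reveals at most one more member of the sequence.

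## 5 Consequences for optimizer selection

**Theorem 5.1.** *Under Assumptions 1 and 2, put $L_*=\inf_iL_i$ and $\gamma=\min\{M,(\Delta L_*^2)^{1/3}\}$. Here "small $\epsilon$" may depend on $M$, $\Delta$ and $(L_i)$, but not on the dimension.*

1. *If $L_*=0$, then $Q(\epsilon)=o(\epsilon^{-2})$. For all $\epsilon,\delta>0$, a dimension-free number of queries finds an $(\epsilon,\delta)$-critical point.*
2. *If $L_*>0$ and $\epsilon$ is small, then $C\Delta\sqrt{M\gamma}/\epsilon^2$ gradient and Hessian queries find an $(\epsilon,10\gamma)$-critical point deterministically.*
3. *If $L_i\to\infty$ and $\epsilon$ is small, then*
$$c\,\frac{\Delta\sqrt{M\gamma}}{\epsilon^2}\le Q(\epsilon)\le C\,\frac{\Delta\sqrt{M\gamma}}{\epsilon^2},$$
*and no dimension-free number of queries finds an $(\epsilon,c\gamma)$-critical point with probability $1/2$.*

For $\gamma<M$, the rate in part 3 is $M^{1/2}L_*^{1/3}\Delta^{7/6}\epsilon^{-2}$.

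**When Hessians are unnecessary.** If $L_i\to\infty$ and $L_1$ is the smallest constant, we may take $k=0$. A first-order method is then optimal, up to a constant, among methods of all orders.

**What measured slopes certify.** AMOS computes $|\lambda_i(x)-\lambda_i(y)|/(\epsilon_2+\|x-y\|)$ with a stabilizer $\epsilon_2>0$. Take $\eta\le L\epsilon_2$ in Theorem 4.1. With exact eigenvalues, this statistic is at most $L$ for every index and every pair of points. On positive eigenvalues it is at most $\eta/\epsilon_2$, which can be arbitrarily small. Yet every method needs $\Omega(\epsilon^{-2})$ queries. Small measured slopes alone therefore cannot certify a dimension-free Newton-type rate.

## 6 Conclusion

Eigenvalue drift certifies that descent exists, and the number of concave directions governs our ability to find it. With boundedly many, slow drift of the negative eigenvalues yields the classical accelerated exponents. With unboundedly many and $L_i\to\infty$, the exponent of gradient descent is optimal, and the slowest eigenvalue determines the constant.

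## A Proofs

### A.1 Preliminary lemmas

**Fact 1.** Let $F$ be convex with $\beta$-Lipschitz gradient and minimizer $p^*$. Starting from $0$, $m$ gradient queries find $p$ with $\|\nabla F(p)\|\le C\beta\|p^*\|/m^2$. One runs accelerated gradient descent and then OGM-G (Kim & Fessler, 2021; Nesterov et al., 2021).

**Fact 2.** Let $G$ be convex, differentiable and minimized at $0$. For $\mu>0$ let $P_\mu(u)$ minimize $G(p)+\frac\mu2\|p-u\|^2$. Then $\|P_\mu(u)\|\le\|u\|$ and $\nabla G(P_\mu(u))=\mu(u-P_\mu(u))$. The displacement $\|u-P_\mu(u)\|$ is nonincreasing in $\mu$. If $G$ is $C^2$ near $P_\mu(u)$, then $DP_\mu(u)=\mu(\mu I+\nabla^2G(P_\mu(u)))^{-1}$.

**Fact 3.** For $f\in C^3$, the one-sided derivative of $\lambda_i$ at $x$ in direction $u$ equals $\nabla^3f(x)[v,v,u]$ for some unit eigenvector $v$ of $\lambda_i(x)$ (Kato, 1995, Chapter II).

**Fact 4.** If $\varphi\ge0$ and $\|\nabla^2\varphi\|\le\beta$ everywhere, then $\|\nabla\varphi\|^2\le2\beta\varphi$.

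The next lemma is essentially John's.

**Lemma A.1.** *Let $\Phi$ be a $C^1$ map from the ball $B(0,4r)\subset\mathbb R^n$ to $\mathbb R^n$, with $\Phi(0)=0$. Suppose all singular values of $D\Phi$ lie in $[1-\eta,1]$, where $\eta\le1/4$. If $\|u\|=r$, then $\|\Phi(2u)-2\Phi(u)\|\le\sqrt{8\eta}\,r$.*

*Proof.* Lifting a path through $\Phi$ multiplies its length by at most $1/(1-\eta)$. Lifting rays from $0$ therefore gives a right inverse $\Xi$ on $B(0,3r)$, with $\Xi(0)=0$ and Lipschitz constant $1/(1-\eta)$.

The map $\Phi$ sends $B(0,3r)$ into itself. The subset on which $\Xi\circ\Phi$ is the identity contains $0$, is closed, and is open because $\Phi$ is locally injective. So it is the whole ball, and $\|\Phi(2u)\|\ge2(1-\eta)r$. The parallelogram law gives
$$\|\Phi(2u)-2\Phi(u)\|^2=2\|\Phi(u)\|^2+2\|\Phi(2u)-\Phi(u)\|^2-\|\Phi(2u)\|^2\le8\eta r^2.\qquad\square$$

### A.2 Lemma 3.1: Descent exists

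On the closed ball of radius $r=\Gamma/(2L_i)$ about $x$ we have $\lambda_1\le\lambda_i\le-\Gamma/2$. Thus $f(y)+\frac\Gamma5\|y-x\|^2$ has no interior local minimum. A minimizer $y$ lies on the boundary and satisfies $f(y)+\Gamma r^2/5\le f(x)$. If $f(x)\le f(0)$, this decrease is at most $\Delta$. $\square$

### A.3 Lemma 3.2: Concave curvature persists

The function $\Omega$ has a Lipschitz gradient. Off the sphere $\|p\|=M/L$, its Hessian lies between $\min\{L\|p\|,M\}I$ and twice that matrix. Since $\lambda_1(x+p)\ge\max\{-\Gamma-L\|p\|,-M\}$, the function $G$ is convex. Also $G(0)=0$, $\nabla G(0)=0$ and $\nabla^2G(0)v=0$.

Put $b_i=\min\{\lambda_i(x)+\Gamma,\Gamma/2\}$, so that $0=b_1\le\dots\le b_{k+1}=\Gamma/2$. On $\|p\|\le4t$, $G$ is $C^2$ and $L\|p\|<\Gamma/2$. By Weyl's inequality, the sorted eigenvalues $\sigma_i(p)$ of $\nabla^2G(p)$ satisfy, for $i\le k+1$,
$$\sigma_i(p)\ge b_i,\qquad\text{and}\qquad\sigma_i(p)\le b_i+3L\|p\|\ \text{ if }b_i<\Gamma/2.\tag{1}$$

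**Step 1: a gap at every scale.** For $0<r\le t$ define
$$\theta(r)=\min_{j\le k,\ b_{j+1}>0}\frac{b_j+12Lr}{b_{j+1}},\qquad\theta_0(r)=2\Big(\frac{24Lr}\Gamma\Big)^{1/k}.$$
The choice of $A_k$ gives $\theta_0(t)\le(600k)^{-4}$.

We claim $\theta(r)\le\theta_0(r)$. Otherwise $b_{j+1}+12Lr<(2/\theta_0(r))(b_j+12Lr)$ for every $j\le k$. Multiplying these inequalities gives $\Gamma/2<(2/\theta_0(r))^k\,12Lr=\Gamma/2$, a contradiction.

Let $b(r)$ be the denominator of a minimizing fraction, and put $\mu(r)=b(r)\sqrt{\theta(r)}$. The function $\theta$ is a minimum of increasing affine functions with slopes $12L/b_{j+1}$. Hence $\theta$, $b$ and $\mu$ are all nondecreasing. By (1),
$$\operatorname{spec}\nabla^2G(p)\subset[0,\theta(r)b(r)]\cup[b(r),\infty)\qquad(\|p\|\le4r).\tag{2}$$

**Step 2: doubling the scale.** Fix $r\le t/2$ and let $P=P_{\mu(r)}$. The derivative of $\Phi=2P-\mathrm{id}$ is symmetric, with eigenvalues $(\mu-\sigma_i)/(\mu+\sigma_i)$. By (2), their moduli lie in $[1-2\sqrt{\theta(r)},1]$ on $B(0,4r)$. Lemma A.1 gives
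$$\|P(2rv)-2P(rv)\|\le2\,\theta(r)^{1/4}r.$$
Set $\omega(r)=\|rv-P_{\mu(r)}(rv)\|/r$. Because $\mu(2r)\ge\mu(r)$, Fact 2 yields
$$\omega(2r)\le\frac{\|2rv-P(2rv)\|}{2r}\le\omega(r)+\theta(r)^{1/4}.\tag{3}$$

**Step 3: the smallest scales.** Let $\|u\|\le r$ and $H=\nabla^2G(P(u))$. Then $v-DP(u)v=H(\mu I+H)^{-1}v$. Splitting $v$ according to (2) bounds the norm of this vector by $\sqrt{\theta(r)}+\|Hv\|/b(r)$.

The denominator $b(r)$ is at least the smallest positive $b_j$. By continuity, $\|Hv\|\to0$ uniformly as $r\to0$. Integrating from $0$ to $rv$ shows that $\omega(r)\to0$.

**Step 4: summation.** Summing (3) over $r=t/2,t/4,\dots$ gives
$$\omega(t)\le\frac{\theta_0(t)^{1/4}}{2^{1/(4k)}-1}\le6k\,\theta_0(t)^{1/4}\le\frac1{100}.$$
Take $p=P_{\mu(t)}(tv)$. Since $\mu(t)\le\Gamma/10$, convexity gives $G(p)\le\langle\nabla G(p),p\rangle\le\mu(t)t^2/100\le\Gamma t^2/1000$. $\square$

### A.4 Theorem 3.3: Convergence of Algorithm 1

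The algorithm's $L$ is at least $\bar L$, and $\delta\le\Gamma\le M$. As in A.3, $F$ is $\Gamma$-strongly convex, and its gradient is $5M$-Lipschitz. By Fact 1, line 5 costs $O(\sqrt{M/\delta})$ gradients. Both kinds of step will be shown not to increase $f$, so the hypothesis on $\lambda_{k+1}$ holds at all iterates. Note also that $\Gamma t^2\ge10^4\epsilon^2/\delta$.

**Proximal steps.** Strong convexity gives $\|p-p^*\|\le\|p^*\|/100$, so $\|\nabla F(p)\|\le\Gamma\|p\|/99$. Hence
$$F(0)\ge F(p)-\|\nabla F(p)\|\,\|p\|+\tfrac\Gamma2\|p\|^2\ge F(p),$$
and $f(x+p)\le f(x)-\Gamma\|p\|^2$. If $\|p\|\ge t/1000$, the decrease is at least $\epsilon^2/(100\delta)$.

If $\|p\|<t/1000$, then
$$\|\nabla f(x+p)\|\le\Gamma\|p\|/99+2\Gamma\|p\|+L\|p\|^2\le3\Gamma t/1000 .$$
The next value of $\Gamma$ is at least $\Gamma-L\|p\|\ge0.999\,\Gamma$. So the next iteration returns or takes a curvature step.

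**Curvature steps.** Here $\lambda_1(x)=-\Gamma<-\delta$ and $\lambda_{k+1}(x)\ge-\Gamma/2$. Thus $k\ge1$ and Lemma 3.2 applies. Up to an additive constant, $F$ equals $\tilde F(p)=G(p)+\frac\Gamma2\|p-tv\|^2$, and $\|p^*\|\le t$ by Fact 2. Therefore
$$\tilde F(p)\le\min\tilde F+\frac{\|\nabla F(p)\|^2}{2\Gamma}\le\Gamma t^2\Big(\frac1{1000}+\frac2{20000}\Big)\le\frac{\Gamma t^2}{800}.$$
Since $G\ge0$, this gives $\|p-tv\|\le t/20$. Using $\|g\|\le\Gamma t/100$,
$$f(x+p)-f(x)\le G(p)+\|g\|\,\|p\|-\tfrac\Gamma2\|p\|^2\le-\Gamma t^2/3 .$$

So one of any two consecutive steps decreases $f$ by at least $\epsilon^2/(100\delta)$, which bounds the number of iterations. At termination $\Gamma=\delta$ and $\|g\|\le\Gamma t/100=\epsilon$. If $k=0$, then $\lambda_1\ge-\delta$ at all iterates, so no Hessian is needed. $\square$

### A.5 Theorem 4.1: The hard losses

We first work in normalized units. The parameters are integers $B,K\ge1$ and $J\ge B(K+1)$, a tolerance $\eta\le1$, and a radius $R\ge C_1\sqrt B$, where $C_1$ is a large absolute constant.

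Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$, and let $S(u)=\int_0^u\sigma$. Fix a smooth $h:\mathbb R\to[0,5]$ with $0\le h'\le1$, $h'=1$ on $[-1,2]$, and $h'=0$ outside $[-2,3]$.

**Step 1: a chain.** Order the coordinates $\zeta_{b,i}$, for $1\le b\le B$ and $0\le i\le K$, lexicographically. Put $m_0=m_K=1$ and $m_i=1/K$ otherwise. Write $u_{b,i}=\zeta_{b,i}/\sqrt{m_i}$ and $u_{0,K}=1$. Define
$$q(\zeta)=\sum_{b=1}^B\Big[S(-u_{b,0})-\sigma(u_{b-1,K})h(u_{b,0})+\frac1K\sum_{i=1}^KS\big(K(u_{b,i-1}-u_{b,i})\big)\Big].$$
The $S$-terms are convex and minimized at $0$. The other terms involve only unscaled coordinates. Hence all derivatives of $q$ of positive order are bounded, and for an absolute $C_0\ge0$,
$$q(0)\le0,\qquad q\ge-5B,\qquad-C_0I\preceq\nabla^2q\preceq CK^2I,\qquad\langle\nabla q(\zeta),\zeta\rangle\ge-CB .$$
We claim that
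$$\zeta_{B,K}<1\quad\Longrightarrow\quad\|\nabla q(\zeta)+\zeta/12\|>1/4.\tag{4}$$

Suppose not. Take the first block $b$ with $u_{b,K}<1$, and drop the index $b$. Let $g_i$ be the derivative of $q+\|\zeta\|^2/24$ with respect to $u_i$. Since $\sum m_i\le3$, Cauchy–Schwarz gives $\sum|g_i|\le\sqrt3/4<1/2$. Summing $g_j$ over $j\ge i\ge1$, and using $\sigma'h\ge0$, gives
$$\sigma\big(K(u_{i-1}-u_i)\big)<\tfrac12+\tfrac1{12}\sum_{j\ge i}m_ju_j .$$
If $u_j\le2$ for all $j\ge i$, the right side is at most $1$, so $u_{i-1}<u_i+1/K$. Backward induction gives $u_i<2$ for all $i$.

Summing all the $g_j$ now gives $\sigma(-u_0)+h'(u_0)<1$. This is impossible for $u_0<2$, which proves (4).

**Step 2: the decoys.** Put $a=C_0+2$ and $\rho=J^{-1/2}$. Let $w\in(0,\rho/2)$ be small. In Steps 2–6, constants in $O(\cdot)$ may depend on $B,K,J,R$, but not on $w$ or on any dimension.

For a vector $y$ of norm $r$, define $\chi(y)=1-\sigma(r/\rho)$ and $\kappa=\chi\kappa_0$, where $\Psi(0)=\kappa_0(0)=0$ and
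$$\nabla\Psi(y)=a\,\sigma\Big(\frac r{2\rho}\Big)y,\qquad\nabla\kappa_0(y)=a\,\nu(r)\,y,\qquad\nu(r)=\exp\Big(-\frac12\int_0^r\sigma\Big(\frac u{2w}\Big)\frac{du}u\Big).$$
The function $\Psi$ is convex and vanishes for $r\le\rho$. The function $\kappa$ is nonnegative and equals $ar^2/2$ for $r\le w$. We have $-\frac12\le r\nu'/\nu\le0$ and $\nu\le\min\{1,\sqrt{2w/r}\}$. Consequently, for $0<r\le\rho/2$,
$$\tfrac a2\nu I\preceq\nabla^2\kappa\preceq a\nu I,\qquad\|\nabla^3\kappa\|\le C\nu/r,\qquad\nu r=O(\sqrt w).\tag{5}$$
Both $\kappa$ and $\nabla\kappa$ are $O(\sqrt w)$ everywhere. So are $\nabla^2\kappa$ and $\nabla^3\kappa$ for $r\ge\rho/2$.

Let $d$ be large. Choose equally spaced levels $1-a=\mu_0<\mu_1<\dots<\mu_{\bar j}=1$, with spacing at most $\eta/2$. Let $D$ be a diagonal matrix with these eigenvalues, exactly $N_j$ of which are at most $\mu_j$, where
$$N_0=N+1,\qquad N_{j+1}=d(N_j+1)+1 .$$

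The variable is $x=(z,Y)$, with $z\in\mathbb R^d$ and $Y\in\mathbb R^{N_{\bar j}\times d}$. Draw uniformly random orthonormal vectors $e_1,\dots,e_J\in\mathbb R^d$. Put $y_m=Ye_m$, $r_m=\|y_m\|$ and $\zeta=(\langle z,e_m\rangle)_{m\le B(K+1)}$. Define
$$U=\sum_{m<J}\Psi(y_m)+\sum_{m=2}^J\chi(y_{m-1})\kappa(y_m),\qquad W=q(\zeta)-\frac a2\sum_{m\le J}r_m^2+U,$$
$$g(x)=\frac{\|z\|^2}{24}+\frac12\langle Y,(D+aI)Y\rangle+\Theta(x)+\xi(x)W(x).$$
Here $\Theta(0)=0$, $\nabla\Theta(x)=s(\|x\|)x$ with $s(r)=s_\infty\sigma(r/2R)$, and $\xi(x)=1-\sigma(\|x\|/2R')$.

Take $R'=2R+\sup\|\nabla q\|$. For $\|x\|\ge R'$ and small $w$, we have $|W|\le C\|x\|^2$, $\|\nabla W\|\le C\|x\|$ and $\nabla^2W\succeq-CI$. A large absolute constant $s_\infty\ge a$ therefore ensures
$$\nabla^2g(x)\succeq0\quad\text{and}\quad\langle\nabla g(x),x\rangle\ge\|x\|^2\qquad(\|x\|\ge R').\tag{6}$$
Also $0\le s'\le C/R$ and $\|\nabla^3\Theta\|\le C/R$.

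Finally, let $n_g$ be the dimension of $x$, and set $f(x,u)=g(x)+\frac12\langle u,Eu\rangle$. The fixed matrix $E$ has eigenvalues $0,\eta/2,\eta,\dots$, up to the first value that is at least $\sup\|\nabla^2g\|$. Each has multiplicity $n_g$.

**Step 3: basic bounds.** For small $w$, $\|\nabla^2f\|\le CK^2$. The third derivative of $f$ has a bound $L_H$ that depends on $w$, but not on $d$, $N$ or $D$. We have $g(0)\le0$. Since $U\ge0$ and $\sum r_m^2\le\|Y\|^2$,
$$g(x)\ge-5B-\tfrac a2\|x\|^2+\tfrac{s_\infty}2\max\{\|x\|^2-4R^2,0\}\ge-CR^2 .$$

Let $\|x\|<R'$ and $s=s(\|x\|)$. For a direction $v=(v_z,V)$ write $v_m=Ve_m$. By Step 2, each $\chi(y_{m-1})\kappa(y_m)$ has Hessian at least $-O(\sqrt w)I$. Moreover $\nabla^2\Theta=sI+s'xx^\top/\|x\|$. Hence, for some $\tau=O(\sqrt w)$,
$$\langle v,\nabla^2g\,v\rangle\ge(s-\tau)\|v\|^2+(\mu_0+1)\|v_z\|^2+\langle V,DV\rangle+\sum_{m<J}\langle v_m,\nabla^2\Psi(y_m)v_m\rangle.\tag{7}$$

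For a bound in the other direction, let $m$ be the first index with $r_m\le\rho$, or $m=J$ if there is none. Consider directions $v=(0,pe_m^\top)$ with $p\perp y_m$. They are orthogonal to $x$. The terms of $U$ that involve $y_m$, when present, behave as follows.

- The term $\chi(y_{m-1})\kappa(y_m)$ vanishes near $x$, since $r_{m-1}>\rho$.
- The term $\Psi(y_m)$ has zero Hessian, since $r_m\le\rho$.
- The term $\chi(y_m)\kappa(y_{m+1})$ has nonpositive curvature along $v$, since $\chi$ is radially nonincreasing.

Thus $\langle v,\nabla^2g\,v\rangle\le\langle p,(D+sI)p\rangle$. By the min-max principle,
$$\nabla^2g(x)\text{ has at least }N_j-1\text{ eigenvalues that are at most }\mu_j+s.\tag{8}$$

**Step 4: the lowest $N$ eigenvalues.** For $i\le N$, the $i$-th eigenvalue of $\nabla^2f$ is the minimum of $0$ and the $i$-th eigenvalue of $\nabla^2g$. By (6), (8) and Fact 3, these eigenvalues are $C/R$-Lipschitz once we prove the following claim.

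> If $\|x\|<R'$ and $v$ is a unit eigenvector of $\nabla^2g(x)$ with eigenvalue $\lambda\le\mu_0+s$, then $\|\nabla^3g(x)[v,v,\cdot]\|\le C/R$.

By (7), $\|v_z\|^2+\sum_{m<J}\langle v_m,\nabla^2\Psi(y_m)v_m\rangle\le\tau$. So $q$ contributes $O(\tau)$ to $\nabla^3g[v,v,\cdot]$. Fact 4, applied to $y\mapsto\langle v_m,\nabla^2\Psi(y)v_m\rangle$, shows that the $\Psi$-terms contribute $O(\sqrt\tau)$. The term $\Theta$ contributes at most $C/R$. A product $\chi(y_{m-1})\kappa(y_m)$ with $r_m\ge\rho/2$ contributes $O(\sqrt w)$.

It remains to treat products with $r_m<\rho/2$. Abbreviate $\chi=\chi(y_{m-1})$, $\nu=\nu(r_m)$ and $\mathcal E=\chi\nu\|v_m\|^2$. Near $x$ no other term of $U$ depends on $y_m$. Pairing the eigenvector equation with $(0,v_me_m^\top)$ gives
$$\lambda\|v_m\|^2=\langle v_m,(D+sI)v_m\rangle+\chi\langle v_m,\nabla^2\kappa\,v_m\rangle+\langle\nabla\chi,v_{m-1}\rangle\langle\nabla\kappa,v_m\rangle+\frac{s'}{\|x\|}\langle y_m,v_m\rangle\langle x,v\rangle .$$
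We have $D+sI\succeq\lambda I$, and Fact 4 gives $\|\nabla\chi\|=O(\sqrt\chi)$. By (5), $\mathcal E\le O(r_m\sqrt{\nu\mathcal E})+Cr_m\|v_m\|/R$. Therefore
$$\mathcal E\le O(\nu r_m^2)+Cr_m\|v_m\|/R.\tag{9}$$

Now expand the third derivative of the product by the Leibniz rule.

- Terms containing $\kappa$ or $\nabla\kappa$ are $O(\sqrt w)$.
- Terms containing $\nabla\chi$ and $\nabla^2\kappa$ are $O(\sqrt\chi\,\nu\|v_m\|)=O(\sqrt{\nu\mathcal E})$. This is $O(w^{1/4})$ by (5) and (9).
- The term $\chi\nabla^3\kappa[v_m,v_m,\cdot]$ vanishes if $r_m=0$. Otherwise its norm is at most $C\mathcal E/r_m\le O(\sqrt w)+C\|v_m\|/R$.

Terms of the last kind are orthogonal for different $m$, and $\sum\|v_m\|^2\le1$. The total is thus at most $C/R+O(w^{1/4})$. Fix $w$ so small that the second summand is at most $1/R$ and $\tau\le\eta/2$. This proves the claim.

**Step 5: the whole spectrum.** Let $\mathcal N_x(\lambda)$ count the eigenvalues of $\nabla^2f$ at $x$ that are at most $\lambda$. Take two points $x$ and $\tilde x$, and let $s$ and $\tilde s$ be the corresponding values of $s(\cdot)$.

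For $\lambda\ge0$, the multiplicities of $E$ give $\mathcal N_x(\lambda)\le\mathcal N_{\tilde x}(\lambda+\eta/2)$. Hence each $\max\{\lambda_i,0\}$ varies by at most $\eta/2$.

Let $\lambda<0$ and $\mathcal N_x(\lambda)>0$. Then $\|x\|<R'$ by (6). By (7), there is $j$ with $\mu_j\le\lambda-s+\tau<\mu_{j+1}$, and
$$\mathcal N_x(\lambda)\le d(N_j+1)=N_{j+1}-1\le\mathcal N_{\tilde x}(\mu_{j+1}+\tilde s).$$
The last inequality is (8) if $\|\tilde x\|<R'$. Otherwise $\mu_{j+1}+\tilde s\ge0$, and the zero eigenvalues of $E$ suffice.

In all cases $\mathcal N_x(\lambda)\le\mathcal N_{\tilde x}(\lambda+|s-\tilde s|+\eta)$. By symmetry, $|\lambda_i(x)-\lambda_i(\tilde x)|\le C\|x-\tilde x\|/R+\eta$ for every $i$.

**Step 6: where the critical points lie.** Suppose $\|\nabla g(x)\|\le1/4$. By (6), $\|x\|<R'$. If also $r_J\le1$, then $D+aI\succeq I$ and $J\rho^2=1$ give
$$\langle\nabla g(x),x\rangle\ge\frac{\|x\|^2}{12}-CB-4aJ\rho^2-a-O(\sqrt w)\ge\frac{\|x\|^2}{12}-CB$$
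for small $w$. For large $C_1$ this forces $\|x\|<R$, so $s=0$. Then (8) gives $\lambda_1\le\mu_0\le-1$. Furthermore, $\nabla q(\zeta)+\zeta/12$ is a projection of $\nabla g(x)$, so (4) gives $\zeta_{B,K}\ge1$.

**Step 7: one hidden vector per query.** Put $w_0=\min\{w,K^{-3/2}/4\}$. Call $x$ *$t$-blind* if $\|x\|\ge2R'$, or if $\langle z,e_m\rangle^2+r_m^2<w_0^2$ for all $m\ge t$. Let $f_t$ be obtained by deleting from $W$ every term that involves some $e_m$ with $m>t$.

At a $t$-blind point, $f$ and $f_t$ have the same derivatives of all orders. If $\|x\|\ge2R'$, this holds because $\xi$ and its derivatives vanish. Otherwise, near $x$ the deleted chain terms and $\Psi$-terms vanish, and $\chi(y_{m-1})\kappa(y_m)=ar_m^2/2$ for $m>t$.

Fix the algorithm's random seed and let $T<J$. Simulate the algorithm, answering query $t$ with $f_t$, and regard its output as query $T+1$. Query $t$ then depends only on $e_1,\dots,e_{t-1}$. Given these vectors, each $e_m$ with $m\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-J$.

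By Markov's inequality and a union bound, the probability that some query $t$ is not $t$-blind is at most
$$\frac{4J^2R'^2}{w_0^2(d-J)}.$$
Choose $d$ to make this at most $1/4$. Outside that event, the simulation coincides with the true run, and the output is $(T+1)$-blind. By Step 6, the output has gradient norm above $1/4$ or satisfies $\lambda_1\le-1$. If $T<B(K+1)$, its gradient norm exceeds $1/4$.

**Step 8: scaling.** Let $C_2$ be an absolute constant such that the Hessian bound, gap and drift obtained above are at most $C_2K^2$, $C_2R^2$ and $C_2/R$. Put
$$\alpha=\frac\gamma{C_2},\qquad\beta=\frac{5\epsilon}\alpha,\qquad K=\Big\lfloor\sqrt{M/\gamma}\Big\rfloor,\qquad R=\frac{\sqrt{\Delta/\gamma}}\beta,\qquad B=\Big\lfloor\frac{R^2}{C_1^2}\Big\rfloor .$$
Take $J=\max\{T+1,B(K+1)\}$ and normalized tolerance $\min\{1,\eta/\alpha\}$. The hypothesis on $\epsilon$ gives $B\ge1$ and $B\ge c\gamma\Delta/\epsilon^2$.

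The loss $\alpha\beta^2f(\cdot/\beta)$ has Hessian norm at most $\gamma K^2\le M$, gap at most $\Delta$, and drift at most $\gamma^{3/2}/\sqrt\Delta\le L$. Gradient norm $\epsilon$ corresponds to $1/5$ in normalized units, and curvature $-1$ becomes $-\gamma/C_2$. Finally, $B(K+1)>c\Delta\sqrt{M\gamma}/\epsilon^2$. All four properties follow. $\square$

### A.6 Theorem 5.1: The complexity

**Part 1.** Fix $\delta\in(0,M]$, and choose $k$ with $(20\Delta L_{k+1}^2)^{1/3}\le\delta/2$. Put $\bar L=\max_{i\le k+1}L_i$. By Lemma 3.1, Theorem 3.3 applies for all small $\epsilon$. It finds an $(\epsilon,\delta)$-critical point in at most $C\Delta\sqrt{M\delta}/\epsilon^2$ queries. Since $\delta$ is arbitrary, both claims follow.

**Part 2.** If $10\gamma\le M$, repeat this argument with $\delta=10\gamma$ and an index satisfying $L_{k+1}\le2L_*$. If $10\gamma>M$, every point has $\lambda_1\ge-10\gamma$. Gradient descent then needs at most $1+2\Delta M/\epsilon^2\le C\Delta\sqrt{M\gamma}/\epsilon^2$ queries.

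**Part 3.** Here $L_*>0$, so part 2 gives the upper bound. Given $T$, apply Theorem 4.1 with $L=L_*$ and $\eta=1$. Its constant $L_H$ does not depend on $N$, so we may choose $N$ with $L_i\ge L_H$ for all $i>N$.

The first $N$ eigenvalues are $L_*$-Lipschitz, and the others are $L_H$-Lipschitz by Weyl's inequality. Every loss in the distribution therefore satisfies Assumption 2. By averaging, each $T$-query algorithm fails with probability at least $3/4$ on some fixed loss, in the sense of property 3 or 4. $\square$

## B Limitations and future work

The main gap concerns sequences that are bounded away from zero but do not tend to infinity, such as $L_i=L$. For these we have the upper bound of Theorem 5.1, but our lower bounds need the additive slack $\eta>0$. We do not know whether exact, equal Lipschitz constants for all eigenvalues allow a dimension-free rate of $o(\epsilon^{-2})$.

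Second, $A_k$ grows like $k^{O(k)}$, so Corollary 3.4 is useful only for small $k$. We claim neither that this dependence is necessary nor that the exponent $7/4$ is optimal for that class.

Third, the lower bounds are worst-case statements in high dimension, and property 2 of Theorem 4.1 uses dimension exponential in $1/\eta$. They limit what eigenvalue slopes can certify. They do not contradict the empirical usefulness of those slopes on particular networks.

Finally, our algorithm assumes exact derivatives and known problem constants. We do not treat stochastic or parameter-free versions.
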